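\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,color,framed}
\usepackage[margin=1.05in]{geometry}
\definecolor{shadecolor}{gray}{0.9}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\vep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\mE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde O}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\piG}{\pi^{\scriptscriptstyle\rm G}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Cov}{Cov}

\title{Heating time and energy guarantees for\\ the $\vep$-stochastic cellular automata}
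\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\vep$-SCA searches for ground states of an Ising Hamiltonian by selecting each spin with probability $\vep$ and giving all selected spins a heat-bath update at once. It reduces to the Glauber dynamics as $\vep\downarrow0$, and Fukushima-Kimura et al.\ asked for a condition on $\vep$ that makes it reliable. For Hamiltonians with bounded cavity fields, we prove that (i) a run of $L$ steps raises the free energy per spin by at most $O(\vep^3L)$, and that (ii) the time scale $\vep^{-3}$ is sharp up to logarithms. At every sufficiently low temperature and for every small $\vep$, there is a Hamiltonian on $O(\log^2(1/\vep))$ spins for which the algorithm, even when started from a ground state, climbs on this time scale to a mean energy per spin that exceeds the optimum by an absolute constant. The excess persists in equilibrium. Hence no bound on $\vep$ in terms of the temperature and the strength of the couplings is sufficient, and even $\vep=e^{-c\sqrt{|V|}}$ can fail. On lattices, in contrast, we obtain a guarantee with $\vep$ independent of $|V|$.
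\end{abstract}

\section{Introduction and main results}
Hardware for combinatorial optimization owes much of its speed to updating many variables at once. The theory of simulated annealing, however, is mostly written for one update at a time. One would expect its guarantees to survive when only a small fraction of the variables move together. We determine for how long they do.

Let $G=(V,E)$ be a finite graph with $n=|V|$ vertices. Let $J_{x,y}=J_{y,x}$ be couplings that vanish off $E$, so that $J_{x,x}=0$, and let $h_x$ be external fields. For $\sigma\in\Omega=\{\pm1\}^V$, the Hamiltonian and the cavity fields are
\[
H(\sigma)=-\frac12\sum_{x,y}J_{x,y}\sigma_x\sigma_y-\sum_xh_x\sigma_x,\qquad
\tilde h_x(\sigma)=\sum_yJ_{x,y}\sigma_y+h_x .
\]
We measure the strength of $H$ by $\|H\|=\max_x(|h_x|+\sum_y|J_{x,y}|)$, and write $\nu[F]$ for the mean of $F$ under $\nu$.

Fukushima-Kimura, Handa, Kamakura, Kamijima, Kawamura and Sakai \cite{source} considered two parallel algorithms. The first is the stochastic cellular automaton (SCA) with pinning parameters $q_x$, which goes back to \cite{dss}. The second, which performed best in their simulations, is the $\vep$-SCA:
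\begin{equation}\label{P}
P_{\beta,\vep}(\sigma,\tau)=\prod_{x\in V}\frac{1+\tau_x\big((1-\vep)\sigma_x+\vep a_x(\sigma)\big)}2,
\qquad a_x=\tanh\Big(\frac\beta2\tilde h_x\Big).
\end{equation}
Each spin is selected with probability $\vep$, and a selected spin is redrawn with mean $a_x(\sigma)$. As $\vep\downarrow0$, a block of $1/\vep$ steps becomes one sweep of the Glauber dynamics for the Gibbs distribution $\piG_{\beta/2}\propto e^{-\beta H/2}$. That distribution is useful for optimization because, by the Gibbs variational principle,
\begin{equation}\label{gibbs}
\piG_{\beta/2}[H]\le\min H+\frac{2\log2}\beta\,n .
\end{equation}
The equilibrium of the SCA is proportional to $e^{-\beta H}\prod_x(1+e^{-\beta(\tilde h_x\sigma_x+q_x)})$. If $q_x\ge\|H\|$, every factor of the product lies in $[1,2]$, so this equilibrium obeys the same bound. The $\vep$-SCA is in general not reversible, and no such formula is known for its equilibrium $\pi_{\beta,\vep}$. The problem of finding a condition on $\vep$ that plays the role of the condition on the $q_x$ is raised in \cite[Section~4]{source}.

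We prove the following three statements for $\|H\|\le1$.
\begin{enumerate}[(i)]
\item A run of $L$ steps raises the free energy by at most $C\vep^3Ln$, where $C$ depends only on the temperature (Theorem~\ref{thm:free}).
\item There is an absolute constant $\delta>0$ with the following property. For all large $\beta$, small $\vep$ and $n\ge C\log^2(1/\vep)$, there is a Hamiltonian whose mean energy exceeds $\min H+\delta n$ after a run of average length $\vep^{-3}\log^{O(1)}(1/\vep)$, from any initial distribution. The same holds for all longer runs and in equilibrium (Theorem~\ref{thm:heat}).
\item If $G$ can be cut into bounded pieces by removing few edges, as a lattice can, then \eqref{gibbs} holds for the $\vep$-SCA up to a small error, with $\vep$ and the run length independent of $n$ (Theorem~\ref{thm:lattice}).
\end{enumerate}
Statement (ii) is the main result. Since $\delta$ does not depend on $\beta$, it rules out any approximate form of \eqref{gibbs}. It applies down to $\vep=e^{-c\sqrt n}$, where two spins almost never move in the same step. Together with (i), it shows that a condition on $\vep$ which prevents heating in systems of every size has to involve the length of the run. Up to logarithms, that condition is $\vep\ll L^{-1/3}$.

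Earlier results concern other regimes. At high temperature, the mixing time of the $\vep$-SCA is bounded in \cite{fkks}, and the bias of related asynchronous samplers is bounded in \cite{dor,ddj} under Dobrushin's condition. Finite-time cooling schedules for the pinned SCA on a fixed graph are analyzed in \cite{fs}. The limit $\beta\uparrow\infty$ with $\vep$ and $H$ fixed was studied by Trouv\'e \cite{trouve} and, in the language of games, by Al\'os-Ferrer and Netzer \cite{an}. In that limit simultaneous updates can select configurations that are not ground states, but for a fixed $H$ the defect disappears once $\vep$ is small enough in terms of $\beta$. Statement (ii) shows that this remedy does not work uniformly in $H$. Stahl, Lake and Khemani \cite{slk} recently showed that spin systems with a designed drive, such as two heat baths, can simulate general non-equilibrium dynamics. In our setting there is one temperature, and the only drive is an arbitrarily small discretization error.

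The example behind (ii) is a motor attached to a gear train. Simultaneous updates make a path of three spins violate Onsager reciprocity at order $\vep$. Many such paths, placed around a ring whose magnetization pattern is free to rotate, exert a torque of order $\vep$ on it. A train of $O(\log(1/\vep))$ gears magnifies this torque until it turns a ring of macroscopic size against an external field.

\section{Energy guarantees for the $\vep$-SCA}\label{sec:free}
This section proves (i) and (iii). Put $b=\beta/2$, $\mu=\piG_b$ and $P=P_{\beta,\vep}$. Constants $C,c>0$ may change from line to line. In this section they depend only on an upper bound for $\beta\|H\|$.

Let $\partial_xF=\frac12(F|_{\sigma_x=1}-F|_{\sigma_x=-1})$ and $v_x=a_x-\sigma_x$, and let $\partial_S$ and $v_S$ be the products over $x\in S$. By \eqref{P}, $PF(\sigma)$ is the multilinear extension of $F$ evaluated at $\sigma+\vep v$. Hence
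\begin{equation}\label{expand}
PF=\sum_{S\subset V}\vep^{|S|}v_S\,\partial_SF=F+\vep\cL F+\vep^2\cQ F+\cdots,
\end{equation}
where $\cL=\sum_xv_x\partial_x$ generates the Glauber dynamics, and $\cQ=\frac12\sum_{x\ne y}v_xv_y\partial_x\partial_y$. For a distribution $\nu$, let $a^\nu_x$ be the conditional mean of $\sigma_x$ given the other spins, and set
\[
e_x=a_x^\nu-a_x,\qquad I(\nu)=\sum_x\nu[e_x^2].
\]
We write $D$ for relative entropy, and $E_S$ for conditional expectation under $\mu$ given the spins outside $S$. The next proposition collects two elementary facts.

\begin{shaded}
\begin{prp}\label{prp:basic}
For all $\nu$, $F$, $x$ and $S$,
\begin{gather}
\nu[v_xF]=-\nu[e_xF]-\nu\big[(1-(a^\nu_x)^2)\,\partial_xF\big],\label{ibp}\\
\big|\nu[F]-\nu[E_SF]\big|\le e^{C|S|}\,\|F\|_\infty\sum_{x\in S}\nu[|e_x|].\label{block}
\end{gather}
\end{prp}
\end{shaded}

\begin{proof}
For \eqref{ibp}, write $v_x=-e_x-(\sigma_x-a_x^\nu)$ and condition on the other spins. For \eqref{block}, let $\cL_S=\sum_{x\in S}v_x\partial_x$. All entries of $e^{\cL_S}$, regarded as a kernel on $\{\pm1\}^S$, are at least $e^{-C|S|}$. So $\psi=\int_0^\infty(e^{t\cL_S}-E_S)F\,dt$ satisfies $\|\psi\|_\infty\le e^{C|S|}\|F\|_\infty$ and $F-E_SF=-\cL_S\psi$. Now apply \eqref{ibp} to $\partial_x\psi$, which does not depend on $\sigma_x$.
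\end{proof}

\begin{shaded}
\begin{thm}\label{thm:free}
For every $\bar\beta\ge1$ there are $\vep_0,C>0$ such that the following holds whenever $\|H\|\le1$ and $\vep\le\vep_0$. For $\beta\le\bar\beta$ and any $\nu$, with $\nu_t=\nu P_{\beta,t}$,
\begin{equation}\label{Hthm}
D(\nu P\|\mu)\le D(\nu\|\mu)-\frac18\int_0^\vep I(\nu_t)\,dt+C\vep^3n.
\end{equation}
Consequently, $\vep$-SCA annealing with any schedule $1\le\beta_1\le\dots\le\beta_L\le\bar\beta$ satisfies
\begin{equation}\label{noheat}
\mE[H(X_L)]\le\mE[H(X_0)]+\Big(\frac{2\log2}{\beta_1}+C\vep^3L\Big)n.
\end{equation}
\end{thm}
\end{shaded}

\begin{proof}
Let $X\sim\nu$, and let $X'$ result from one step of $P_{\beta,t}$, where $0<t\le\vep$. Write $X'_{-x}$ for the spins of $X'$ other than $x$, and put $\hat a_x=\mE[a_x(X)\mid X'_{-x}]$. Given $X$, the spin $X'_x$ is independent of $X'_{-x}$ and has mean $a_x(X)-(1-t)v_x(X)$. Therefore
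\[
(1-t)\frac{d}{dt}\nu_t[F]=(1-t)\sum_x\mE\big[v_x(X)\,\partial_xF(X')\big]
=\sum_x\nu_t\big[(\hat a_x-a_x^{\nu_t})\,\partial_xF\big].
\]
The derivative of $D(\nu_t\|\mu)$ is obtained by inserting $F=\log(\nu_t/\mu)$, for which $\partial_xF=\artanh a_x^{\nu_t}-\artanh a_x$. Since $\artanh'\ge1$ and $|a_x|,|\hat a_x|\le\tanh b$,
\begin{equation}\label{pointwise}
(\hat a_x-a_x^{\nu_t})\,\partial_xF\le-(a_x^{\nu_t}-\hat a_x)^2+C|a_x^{\nu_t}-\hat a_x||\hat a_x-a_x|
\le-\tfrac14e_x^2+C(\hat a_x-a_x)^2,
\end{equation}
where $e_x$ refers to $\nu_t$.

Let $\varrho_y$ be the conditional probability, given $X'$, that $y$ was selected. Then $|\hat a_x-a_x|\le2b\sum_y|J_{x,y}|\,\mE[\varrho_y\mid X'_{-x}]$, and Jensen's inequality gives
\[
\sum_x\nu_t[(\hat a_x-a_x)^2]\le4b^2\sum_y\mE[\varrho_y^2].
\]
The selection of $y$ is independent of $X'_{-y}$, so $\mE[\varrho_y\mid X'_{-y}]=t$. In particular, $\varrho_y\le2t/(1-|a_y^{\nu_t}|)$. This is at most $Ct$ if $|e_y|\le\frac12(1-\tanh b)$, and otherwise $\varrho_y\le1\le Ce_y^2$. As $e_y$ is a function of $X'_{-y}$, we get $\mE[\varrho_y^2]\le Ct(t+\nu_t[e_y^2])$. Summing \eqref{pointwise} over $x$ yields
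\[
(1-t)\frac d{dt}D(\nu_t\|\mu)\le-\big(\tfrac14-Ct\big)I(\nu_t)+Ct^2n,
\]
and integration proves \eqref{Hthm}.

Finally, let $\mathcal F_\beta(\nu)=\nu[H]+\frac2\beta D(\nu\|\mathrm{uniform})$. This differs from $\frac2\beta D(\nu\|\mu)$ by a constant, is non-increasing in $\beta$, and lies between $\nu[H]$ and $\nu[H]+\frac{2\log2}\beta n$. So \eqref{noheat} follows by applying \eqref{Hthm} at each step.
\end{proof}

To treat long runs and equilibrium together, we stop the chain after an independent geometric number of steps with mean $T$. If the initial distribution is $\nu_{\rm in}$, the output has distribution
\begin{equation}\label{geom}
\bar\nu_T=\frac1{T+1}\sum_{L\ge0}\Big(\frac T{T+1}\Big)^L\nu_{\rm in}P^L,
\qquad\text{so that}\qquad \bar\nu_TP-\bar\nu_T=\frac{\bar\nu_T-\nu_{\rm in}}T .
\end{equation}
We also set $\bar\nu_\infty=\pi_{\beta,\vep}$.

\begin{shaded}
\begin{thm}\label{thm:lattice}
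Let $\|H\|\le1$ and $\vep\le\vep_0(\beta)$. Suppose that $V$ is partitioned into blocks of size at most $R$, and that the sum of $|J_{x,y}|$ over the edges between blocks is at most $\eta n$. Then, for all $\nu_{\rm in}$ and $T\in(0,\infty]$,
\[
\bar\nu_T[H]\le\min H+\Big(\frac{2\log2}\beta+6\eta+e^{CR}\Big(\vep+\frac1{\sqrt{\vep T}}\Big)\Big)n .
\]
\end{thm}
\end{shaded}

\begin{proof}
Let $\nu=\bar\nu_T$. By \eqref{geom}, convexity and $D(\nu_{\rm in}\|\mu)\le Cn$, we have $D(\nu P\|\mu)\ge D(\nu\|\mu)-Cn/T$. By \eqref{Hthm}, some $t\le\vep$ then satisfies $I(\nu_t)\le Cn(\vep^2+1/(\vep T))$.

For a block $S$, let $H_S$ consist of the terms of $H$ inside $S$, and let $W_S$ be the total absolute coupling leaving $S$. The variational principle gives $E_SH_S\le\min H_S+2W_S+|S|(\log2)/b$. Apply \eqref{block} to $\nu_t$ and $H_S$, and sum over the blocks. The claim follows from
\[
\sum_x\nu_t[|e_x|]\le\sqrt{nI(\nu_t)},\quad \sum_SW_S\le2\eta n,\quad \Big|H-\sum_SH_S\Big|\le\eta n,\quad |\nu_t[H]-\nu[H]|\le2\vep n.\qedhere
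\]
\end{proof}

\begin{rmk}\label{rmk:free}
\begin{enumerate}[(i)]
\item For a finite subgraph of $\mathbb Z^d$, a suitably shifted partition into cubes of side $l$ gives $R=l^d$ and $\eta=1/(2l)$. For any graph we may take $R=n$ and $\eta=0$. Thus $\vep\le e^{-Cn}$ always gives \eqref{gibbs} for $\pi_{\beta,\vep}$, up to $o(n)$.
\item The use of free energy goes back to Holley \cite{holley}. Interpolating within one step is borrowed from the analysis of Langevin algorithms \cite{vw,bcesz}. The trivial bound $\mE[\varrho_y^2]\le t$ would give only $\vep^2$ in \eqref{Hthm}.
\end{enumerate}
\end{rmk}

\section{Heating time for the $\vep$-SCA}\label{sec:heat}
We now state the main theorem and construct the Hamiltonians that it requires.

\begin{shaded}
\begin{thm}\label{thm:heat}
There are absolute constants $\delta,\beta_0,K_1>0$ with the following property. For every $\beta\ge\beta_0$ there are $\vep_1,C_1>0$ such that, for all $\vep\in(0,\vep_1]$ and $n\ge C_1\log^2(1/\vep)$, some Hamiltonian on $n$ spins with $\|H\|\le1$ satisfies
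\begin{equation}\label{heat1}
\bar\nu_T[H]\ge\min H+2\delta n
\end{equation}
for every initial distribution and every $T\in[\vep^{-3}\log^{K_1}(1/\vep),\infty]$. Moreover,
\begin{equation}\label{heat2}
\pi_{\beta,\vep}\big(H\le\min H+\delta n\big)\le\exp\Big(-\frac n{C_1\log^2(1/\vep)}\Big).
\end{equation}
\end{thm}
\end{shaded}

We begin with the motor. A \emph{molecule} consists of three spins $\xi=(\xi_0,\xi_1,\xi_2)$ with
\[
bH(\xi)=-\lambda\xi_0(\xi_1+\xi_2)-U\cdot\xi,\qquad U\in\mathbb R^3 .
\]
Let $\langle\cdot\rangle_U$ be its Gibbs mean. Define the $\mathbb R^3$-valued functions $\psi(\xi;U)$ and $\alpha(U)$, both smooth in $U$, by
\begin{equation}\label{psi}
\cL\psi=\langle\xi\rangle_U-\xi,\qquad\langle\psi\rangle_U=0,\qquad\alpha(U)=\langle\cQ\psi\r\rangle_U .
\end{equation}
Let $\pi_\vep$ be the $\vep$-SCA equilibrium of the molecule. Applying \eqref{expand} to $\psi$ gives $\pi_\vep[\xi]=\langle\xi\rangle_U+\vep\alpha(U)+O(\vep^2)$. The first term is a gradient in $U$. The next lemma says that the second is not.

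\begin{lem}\label{lem:motor}
There are $\lambda,\rho\in(0,1)$ such that, with $\mathcal U(\zeta)=(1+\rho\Re\zeta,\,1+\rho\Im\zeta,\,0)$,
\[
\kappa:=\frac1{2\pi}\int_0^{2\pi}\alpha\big(\mathcal U(e^{\ii\vt})\big)\cdot\frac d{d\vt}\mathcal U(e^{\ii\vt})\,d\vt\ne0 .
\]
\end{lem}

\begin{proof}
The distribution $\pi_\vep$ is the normalized null vector of $\cL+\vep\cQ+\cdots$. It is therefore analytic in $(\vep,\lambda,U)$ near $\vep=0$, and the expansions below may be differentiated. Put $D_i=\sech^2U_i$, let $D_i'$ be its derivative, and let $C_{ij}=\Cov_{\pi_\vep}(\xi_i,\xi_j)$. We have
\[
a_i=A_i+B_i\xi_0\quad(i=1,2),\qquad a_0=A_0+B_0(\xi_1+\xi_2)+B_{12}\xi_1\xi_2,
\]
where the coefficients do not depend on $\vep$, $B_i=\lambda D_i+O(\lambda^3)$ for $i=0,1,2$, and $B_{12}=\lambda^2D_0'+O(\lambda^4)$. Stationarity gives $\pi_\vep[\xi_i]=\pi_\vep[a_i]$. Differentiating at $\vep=0$, we find
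\begin{equation}\label{alpha}
\alpha_i=B_i\alpha_0\quad(i=1,2),\qquad(1+O(\lambda^2))\,\alpha_0=B_{12}\,\partial_\vep C_{12}|_{\vep=0}.
\end{equation}
For $i\ne j$, stationarity also gives
\[
(2-\vep)C_{ij}=(1-\vep)\big(\Cov(a_i,\xi_j)+\Cov(\xi_i,a_j)\big)+\vep\Cov(a_i,a_j).
\]
At $\lambda=0$ the spins are independent with variances $D_i$. Hence $C_{0i}=\frac{2(1-\vep)}{2-\vep}\lambda D_0D_i+O(\lambda^2)$ for $i=1,2$, and then
\[
C_{12}=\frac{4(1-\vep)^2+\vep(2-\vep)}{(2-\vep)^2}\,\lambda^2D_0D_1D_2+O(\lambda^3).
\]
The fraction has derivative $-\frac12$ at $\vep=0$. By \eqref{alpha}, $\alpha_0=-\frac12\lambda^4D_0'D_0D_1D_2+O(\lambda^5)$ and $\alpha_1=O(\lambda^5)$. Thus
\[
\frac{\partial\alpha_1}{\partial U_0}-\frac{\partial\alpha_0}{\partial U_1}=\frac12\lambda^4D_0'D_0D_1'D_2+O(\lambda^5),
\]
which is nonzero at $U=(1,1,0)$ for small $\lambda$. Green's theorem gives $\kappa\ne0$ for small $\rho$.
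\end{proof}

Fix these $\lambda,\rho$ and the gear ratio $\ell=49$. In Section~\ref{sec:rigid} we fix, in this order, a small absolute constant $\gamma$, a large absolute constant $b_0$, and, for each $b\ge b_0$, a large integer $A$. The function
\[
\mathcal T(t)=\frac1{2\pi}\int_0^{2\pi}\cos\vt\,\tanh(bt\cos\vt)\,d\vt
\]
satisfies $(\mathcal T(t)/t)'<0$ for $t>0$, and tends to $2/\pi$ as $b\uparrow\infty$. So, for $b\ge b_0$, it has a fixed point $r\in(\frac12,1)$ such that
\begin{equation}\label{fixed}
|\mathcal T(t)-t|\ge c|t-r|\qquad(\tfrac12\le t\le1).
\end{equation}

For a large integer $k$, set
\begin{gather*}
\Gamma=\ell^k,\qquad M=4Ak,\qquad N=\lceil\sqrt k\rceil M,\qquad M_0=kM,\\
M_j=4\Big\lceil\frac M4\big(1+k(6/5)^{j-k}\big)\Big\rceil\quad(1\le j\le k).
\end{gather*}
The vertex set consists of \emph{rings} $R_0,\dots,R_k$, with $|R_j|=M_j$, and of $N$ molecules $\xi^1,\dots,\xi^N$. For large $k$,
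\begin{equation}\label{sizes}
kM\le M_k\le n\le9kM,\qquad M_j\le C(6/5)^jM\quad(j\ge1),\qquad M_{j+1}\le\tfrac54M_j .
\end{equation}
The vertices $x\in R_j$ are labeled by the angles $\vt_x\in\frac{2\pi}{M_j}\mathbb Z$ modulo $2\pi$, and the molecules by $\vt_p=2\pi p/N$. Define
\[
m_j=\frac1{M_j}\sum_{x\in R_j}\sigma_x,\qquad z_j=\frac1{M_j}\sum_{x\in R_j}\sigma_xe^{\ii\vt_x}=|z_j|e^{\ii\theta_j},\qquad
w_j=\frac1{M_j}\sum_{x\in R_j}\sigma_xe^{\ii\ell\vt_x},
\]
and $U^p=\mathcal U(\bar z_0e^{\ii\vt_p}/r)$. Our Hamiltonian is
\begin{equation}\label{H}
\begin{split}
H={}&-\sum_{j=0}^k\frac{M_j}2\big(|z_j|^2-m_j^2\big)-\gamma\sum_{j=1}^kM_j\Re(\bar z_{j-1}w_j)-\frac\gamma4M_k\Re z_k\\
&-\frac1b\sum_{p=1}^N\Big(\lambda\xi^p_0(\xi^p_1+\xi^p_2)+U^p\cdot\xi^p\Big).
\end{split}
\end{equation}
The first term orders each ring and leaves its phase free. The second favors $\theta_{j-1}=\ell\theta_j$. The third is an external field on the last ring, and the fourth attaches the molecules to $R_0$.

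Within $R_j$ the couplings are $J_{x,y}=(\cos(\vt_x-\vt_y)-1)/M_j$, which vanish on the diagonal. So \eqref{H} is an Ising Hamiltonian. The cavity field at $x\in R_j$ is $u_j(\vt_x)-m_j$, where
\begin{equation}\label{u}
u_j(\vt)=\Re\big((\bar z_j+\bar f_j)e^{\ii\vt}\big)+\gamma\Re\big(\bar z_{j-1}e^{\ii\ell\vt}\big),\qquad z_{-1}=0,
\end{equation}
and
\begin{gather*}
f_j=\gamma\frac{M_{j+1}}{M_j}w_{j+1}\quad(0<j<k),\qquad f_k=\frac\gamma4,\qquad f_0=\frac{\gamma M_1w_1+\Xi}{M_0},\\
\Xi=\frac\rho{br}\sum_pe^{\ii\vt_p}(\xi_0^p-\ii\xi_1^p).
\end{gather*}
Note that $u_j(\vt+\pi)=-u_j(\vt)$. For large $k$,
\begin{equation}\label{norms}
|f_j|\le2\gamma,\qquad|f_0|\le Ck^{-1/2},\qquad\|H\|\le2,\qquad\sum_{x,y}J_{x,y}^2\le C(k+N)\le CN .
\end{equation}
The last bound holds because each ring, each pair of consecutive rings and each molecule contributes $O(1)$.

\begin{shaded}
\begin{prp}\label{prp:main}
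There is an absolute constant $K$ such that, for $b\ge b_0$ and $k\ge k_0(b)$, the $\vep$-SCA for \eqref{H} at $\beta=2b$ satisfies
\[
\bar\nu_T[H]\ge\min H+\frac\gamma{144}\,n
\]
for every initial distribution, whenever $n^K/\Gamma\le\vep\le n^{-K}$ and $\Gamma^2/\vep\le T\le\infty$.
\end{prp}
\end{shaded}

\begin{proof}[Proof of Theorem~\ref{thm:heat}, given Proposition~\ref{prp:main}]
Take $b=\beta/4$, and write $n_k\asymp k^2$ for the number of spins in \eqref{H}. The chain for $H/2$ at $\beta$ is the chain for $H$ at $2b$, and $\|H/2\|\le1$. Let $k$ be the least integer $\ge k_0$ with $\ell^k\ge n_k^K/\vep$. For small $\vep$ we have $k\asymp\log(1/\vep)$, $\vep\le n_k^{-K}$ and $\Gamma^2/\vep\le\vep^{-3}\log^{4K+1}(1/\vep)$.

Take $\lfloor n/n_k\rfloor$ disjoint copies of $H/2$, and make the remaining spins isolated with zero field. Each copy evolves autonomously, and the copies cover at least half of the vertices. So \eqref{heat1} holds with $2\delta=\gamma/576$. In equilibrium the copies are independent, and the energy of each lies in $[-n_k,n_k]$. Hoeffding's inequality bounds the probability in \eqref{heat2} by $\exp(-\delta^2n/(2n_k))$.
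\end{proof}

\section{Local equilibrium and rigidity of the gears}\label{sec:rigid}
This section and the next prove Proposition~\ref{prp:main}. Here we show that $\nu=\bar\nu_T$ is locally close to Gibbs, that the rings are ordered, and that the gears do not slip.

From now on $k\uparrow\infty$. Constants $C,c$ and those in $O(\cdot)$ depend only on $b$. We write $\tO(X)$ for a quantity bounded in modulus by $n^{K_0}X$ for large $k$, where $K_0$ is absolute and does not depend on $K$. We take $K$ large enough that the finitely many such terms below satisfy
\[
\tO(\vep)=o(1/n),\qquad\tO(1/\Gamma)=o(\vep).
\]
We take $A$ large enough that each of the finitely many terms $e^{-cM}$ below is at most $\Gamma^{-2}$. By \eqref{geom},
\begin{equation}\label{stat}
|\nu[PF-F]|\le2\vep\Gamma^{-2}\|F\|_\infty .
\end{equation}

\begin{lem}\label{lem:fisher}
$I(\nu)\le C\vep^2N$.
\end{lem}

\begin{proof}
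Write $I=I(\nu)$, and let $\sigma^x$ be $\sigma$ flipped at $x$. By \eqref{geom},
\[
(1+1/T)\nu(\sigma)\ge\nu P(\sigma)\ge(1-\vep n)\nu(\sigma)+c\vep\nu(\sigma^x).
\]
Thus $\nu(\sigma^x)\le Cn\nu(\sigma)$. For $\Lambda=\log(\nu/\mu)$ this gives $|\partial_x\Lambda|\le C\log n$ and $\|\Lambda\|_\infty=\tO(1)$. Since $\partial_x\Lambda=\artanh a_x^\nu-\artanh a_x$, distinguishing whether or not $|e_x|\le\frac12(1-\tanh b)$ gives
\begin{equation}\label{dLambda}
|\partial_x\Lambda|\le C|e_x|+C(\log n)e_x^2 .
\end{equation}
Using the bound on $\nu(\sigma^x)/\nu(\sigma)$ again, $\|\partial_S\Lambda\|_{L^2(\nu)}\le(Cn)^{|S|}\sqrt I$ for $S\ne\emptyset$. By \eqref{ibp}, \eqref{expand} and \eqref{stat},
\begin{equation}\label{Ibound}
I\le\sum_x\nu[e_x\partial_x\Lambda]=-\nu[\cL\Lambda]=\vep\nu[\cQ\Lambda]+\tO\big(\vep^2\sqrt I+\Gamma^{-2}\big).
\end{equation}
As $\nu[\cQ\Lambda]=\tO(\sqrt I)$, we first obtain the rough bound $\sqrt I=\tO(\vep)$.

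For $x\ne y$, the function $F=v_y\partial_x\partial_y\Lambda-(\partial_xa_y)\partial_y\Lambda$ satisfies $\partial_xF=0$. So $\nu[v_xF]=\tO(I)$ by \eqref{ibp}. Summing over $x,y$ and using \eqref{dLambda},
\begin{equation}\label{QLambda}
2\nu[\cQ\Lambda]=\sum_y\nu[(\cL a_y)\,\partial_y\Lambda]+\tO(\vep^2)
\le C\sqrt I\,\Big(\sum_y\nu[(\cL a_y)^2]\Big)^{1/2}+\tO(\vep^2).
\end{equation}
We have $|\partial_xa_y|\le C|J_{x,y}|$ and $|\partial_x\partial_{x'}a_y|\le C|J_{x,y}J_{x',y}|$. Therefore $|\partial_x\cL a_y|\le C(|J|+|J|^2)_{x,y}$, where $|J|$ is the matrix of absolute values. Applying \eqref{ibp} to each term of $(\cL a_y)^2=\sum_xv_x(\partial_xa_y)\cL a_y$ gives
\[
\sum_y\nu[(\cL a_y)^2]\le C\operatorname{tr}\big(|J|^2+|J|^3\big)+\tO(\vep)\le CN .
\]
The last step uses \eqref{norms} and the fact that $|J|$ has operator norm at most $2$. Now \eqref{Ibound} and \eqref{QLambda} give $I\le C\vep\sqrt{NI}+\vep^2$, which proves the lemma.
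\end{proof}

The next lemma says that a band which the dynamics crosses in one direction only is very unlikely. Balls are taken in Hamming distance.

\begin{lem}\label{lem:band}
Let $Y$ be one of $\pm m_j$, $|z_j|^2$ and $\Re(z_{j-1}\bar z_j^{\,\ell})$. Let $\mathcal E,\mathcal B'\subset\Omega$ be such that $\nu(\mathcal B')=\tO(\Gamma^{-2})$ and $\one_{\mathcal E}$ is constant on the ball of radius $cM$ around each $\sigma\notin\mathcal B'$. Let $\mathcal I'\subset\mathcal I$ be a compact and an open interval, both independent of $k$ and $A$. If $\cL Y\ge c$ on $\{Y\in\mathcal I\}\cap\mathcal E\setminus\mathcal B'$, then $\nu(\mathcal E\cap\{Y\in\mathcal I'\})=\tO(\Gamma^{-2})$.
\end{lem}

\begin{proof}
We have $\|\partial_xY\|_\infty\le C/M$ and $\sum_x\|\partial_xY\|_\infty\le C$. Fix $y\in\mathcal I'$ and put $W=c_0M(Y-y)$, where $c_0\le1$ is a small constant. At least $d$ spins flip in one step with probability at most $(\vep n)^d$. Combining this with
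\[
|\tanh(w+t)-\tanh w-t\sech^2w|\le t^2e^{2|t|}\sech^2w,
\]
we obtain
\[
(P-1)\tanh W=\vep c_0M\sech^2W\,\big(\cL Y+O(c_0)+o(1)\big).
\]
For small $c_0$, the last factor is at least $c/2$ on $\{Y\in\mathcal I\}\cap\mathcal E\setminus\mathcal B'$. It is bounded everywhere, and $\sech^2W\le4e^{-cM}$ when $Y\notin\mathcal I$. The probability that $\one_{\mathcal E}$ changes in one step is at most $\vep n$ on $\mathcal B'$, and at most $(\vep n)^{cM}\le\vep e^{-cM}$ elsewhere. So \eqref{stat} with $F=\one_{\mathcal E}\tanh W$ gives $\nu[\one_{\mathcal E}\sech^2W]=\tO(\Gamma^{-2})$. Summing over $y$ in a $1/M$-net of $\mathcal I'$ proves the lemma.
\end{proof}

Define the ordered set $\cO$ and the phase differences $\phi_j$ by
\[
\cO=\{|z_j|>\tfrac12\text{ for all }j\},\qquad\phi_j=\theta_{j-1}-\ell\theta_j\pmod{2\pi}\quad(1\le j\le k).
\]

\begin{lem}\label{lem:rigid}
There is a set $\mathcal B$ with $\nu(\mathcal B)=\tO(\Gamma^{-2})$ such that, for $\sigma\notin\mathcal B$ and all $j$,
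\begin{enumerate}[\rm(a)]
\item $|m_j|\le b^{-2}$;
\item $|z_j|\notin[0.02,0.63]$;
\item if $\sigma\in\cO$, then $|\cos\phi_j|\ge c$.
\end{enumerate}
\end{lem}

\begin{proof}
We apply Lemma~\ref{lem:band} in three stages, each time with $\mathcal B'$ equal to the set already excluded. For the functions $Y$ in that lemma, $\cL Y$ obeys the chain rule up to $O(1/M)$.

(a) Pair each $x\in R_j$ with its antipode. The sum $\tanh b(u-m_j)+\tanh b(-u-m_j)$ has the sign of $-m_j$, so
\begin{equation}\label{mdrift}
m_j\cL m_j\le-m_j^2 .
\end{equation}
Apply the lemma with $Y=\pm m_j$, $\mathcal E=\Omega$, $\mathcal I=(-2,-b^{-2}/2)$ and $\mathcal I'=[-1,-b^{-2}]$.

(b) Under (a), the cavity field at $x\in R_j$ differs from $|z_j|\cos(\vt_x-\theta_j)$ by at most $3\gamma+b^{-2}$. Hence, uniformly for $|z_j|\ge0.01$, the average of $a_x\cos(\vt_x-\theta_j)$ over $R_j$ tends to $2/\pi=0.6366\ldots$ as $(\gamma,1/b,1/M)\to0$. We choose $\gamma$ and $b_0$ so that it is at least $0.636$. Then
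\[
\cL|z_j|^2\ge2|z_j|(0.636-|z_j|)-O(1/M),
\]
which is at least $c$ for $0.01<|z_j|<0.635$. Apply the lemma with $Y=|z_j|^2$ and $\mathcal E=\Omega$.

(c) Under (b), $\one_\cO$ is constant on the ball of radius $cM$, so we may take $\mathcal E=\cO$. Let $\sigma\in\cO$ satisfy (a) and (b). Then $0.63\le|z_j|\le2/\pi+O(1/M)\le0.64$ for all $j$. Bessel's inequality $2|z_j|^2+2|w_j|^2\le1$ gives $|w_j|\le0.322$, and hence $|f_j|\le0.41\gamma$ for all $j$.

In the rest of this proof, the constants in $O(\cdot)$ are absolute. By \eqref{u},
\[
u_j(\theta_j+\chi)=|z_j|\cos\chi+\gamma|z_{j-1}|\cos(\ell\chi-\phi_j)+\Re\big(\bar f_je^{\ii(\theta_j+\chi)}\big),
\]
where the middle term is absent for $j=0$. For small $\gamma$, this function has exactly two zeros $\chi=\chi_j\pm\pi/2$, with $\chi_j=O(\gamma)$ and with slopes of modulus at least $\frac12$ nearby. Since $\ell\equiv1\pmod4$,
\[
\big||z_j|\sin\chi_j-\gamma|z_{j-1}|\sin\phi_j\big|\le0.41\gamma+O(\gamma^2).
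\]
The average of $|a_x-\operatorname{sgn}u_j(\vt_x)|$ over $R_j$ is $O(1/b+1/M)$. The function $\operatorname{sgn}u_j$ is positive on the half circle centered at $\theta_j+\chi_j$. So the angular velocity of the ring is
\[
\omega_j:=\Im\frac{\cL z_j}{z_j}=\frac{2\sin\chi_j}{\pi|z_j|}+O\Big(\frac1b+\frac1M\Big).
\]
We now fix $\gamma$ small and then $b_0$ large, so that the error terms contribute at most $\gamma/20$ to $\omega_j$. Inserting the bounds on $|z_j|$ and $|z_{j-1}|$ gives
\[
|\omega_j|\le2\gamma,\qquad\text{and}\qquad\omega_j\sin\phi_j\ge\gamma/4\quad\text{if }|\sin\phi_j|\ge0.99 .
\]
Let $Y=\Re(z_{j-1}\bar z_j^{\,\ell})=|z_{j-1}||z_j|^\ell\cos\phi_j$. If $|Y|$ is small, then $|\sin\phi_j|\ge0.99$, and
\begin{align*}
\cL Y&=|z_{j-1}||z_j|^\ell(\ell\omega_j-\omega_{j-1})\sin\phi_j+O(|Y|+1/M)\\
&\ge0.63^{\ell+1}(\ell/4-2)\gamma-O(|Y|+1/M).
\end{align*}
So $\cL Y\ge c$ for $Y$ in a fixed neighborhood of $0$, and the lemma gives (c).
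\end{proof}

It remains to exclude the possibility that a ring is disordered, which would disconnect the gear train.

\begin{lem}\label{lem:order}
$\nu(\cO)=1-\tO(\vep)$.
\end{lem}

\begin{proof}
Fix $j$. Let $F$ be the indicator of $\{|z_j|\le\frac12\}$, and let $S=\sum_{x\in R_j}v_xe^{\ii\vt_x}$. For $q=0,1,2$, put
\[
d_q=\frac1{M_j}\sum_{x\in R_j}(1-a_x^2)e^{\ii q\vt_x}.
\]
Apply \eqref{ibp} to each term of $F|S|^2=\sum_{x\in R_j}v_xe^{-\ii\vt_x}FS$. Outside $\mathcal B$, a single flip does not change $F$. Replacing $a_x^\nu$ by $a_x$ costs $\tO(\vep)$, by Lemma~\ref{lem:fisher}. Therefore
\[
0\le\nu[F|S|^2]=-\sum_{x\in R_j}\nu\big[F(1-a_x^2)e^{-\ii\vt_x}\partial_xS\big]+\tO(\vep).
\]
Here $\partial_xS=-e^{\ii\vt_x}+b\sum_{y\in R_j}J_{x,y}(1-a_y^2)e^{\ii\vt_y}+O(1/M_j)$. Inserting the formula for $J_{x,y}$ and dividing by $M_j$, we get
\begin{equation}\label{unstable}
0\le\nu\Big[F\Big(d_0-\frac b2d_0^2-\frac b2|d_2|^2+b|d_1|^2+O(1/M)\Big)\Big]+\tO(\vep).
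\end{equation}

Suppose that $F=1$ and $\sigma\notin\mathcal B$. By Lemma~\ref{lem:rigid}(a), $1-a_x^2$ is within $1/b$ of $\sech^2(bu_j(\vt_x))$. The latter is $\pi$-periodic in $\vt_x$, so $|d_1|\le1/b$. By (b), $|z_j|<0.02$, so $|u_j'|\le1/20$ for small $\gamma$. As $u_j$ has a zero, for $b\ge20$ we find
\[
d_0\ge\frac1{2\pi}\int_{-\pi}^\pi\sech^2\frac{b\vt}{20}\,d\vt-\frac1b-O(1/M)\ge\frac4b .
\]
The expression multiplying $F$ in \eqref{unstable} is then at most $-d_0+1/b+O(1/M)\le-2/b$. Hence $\nu[F]=\tO(\vep)$. Summing over $j$ completes the proof.
\end{proof}

\section{Torque balance}\label{sec:torque}
We show that the last ring does not align with its external field. On $\cO$, choose the representatives $\phi_j\in(-3\pi/2,\pi/2]$ and define the position of the gear train by
\[
s=\theta_k+\sum_{j=1}^k\ell^{j-1-k}\phi_j\pmod{2\pi}.
\]
It is within $3\pi/(2(\ell-1))<0.1$ of $\theta_k$. Put $g=\one_\cO\cos s$.

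If $\sigma\in\cO\setminus\mathcal B$, then by Lemma~\ref{lem:rigid} the ball of radius $cM$ around $\sigma$ lies in $\cO$, and no $\phi_j$ crosses $\pi/2$ within it. The sum defining $s$ telescopes, so for $\tau$ in this ball
\begin{equation}\label{lift}
s(\tau)=s(\sigma)+\frac1\Gamma\arg\frac{z_0(\tau)}{z_0(\sigma)} .
\end{equation}

\begin{shaded}
\begin{prp}\label{prp:torque}
$|\nu[g]|\le Ck^{-1/4}$.
\end{prp}
\end{shaded}

\begin{proof}
We construct a vector field $Z$ with $\sum_xZ_xv_x$ essentially zero, and a function $\Phi$ whose gradient is close to $gZ$. Near-stationarity then forces $\nu[\cQ\Phi]$ to be small, whereas its main term is $\kappa N\nu[g]$.

\medskip\noindent\emph{Step 1: a pointwise identity.}
Let $\dot U^p$ be the derivative of $\mathcal U(\bar z_0e^{\ii\vt}/r)$ at $\vt=\vt_p$. With $\psi$ as in \eqref{psi}, define
\[
\Psi=\sum_p\dot U^p\cdot\psi(\xi^p;U^p),\qquad
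Z_x=\begin{cases}b\,\ell^{-j}u_j'(\vt_x)&[x\in R_j],\\ \partial_x\Psi&[x\text{ in a molecule}].\end{cases}
\]
Each $Z_x$ is bounded and does not depend on $\sigma_x$. For $x\in R_j$, this is because the coefficient of $\sigma_y$, $y\in R_j$, in $u_j'(\vt_x)$ is $-\sin(\vt_x-\vt_y)/M_j$. We claim that, on all of $\Omega$,
\begin{equation}\label{ward}
\sum_xZ_xv_x=\tO(1/\Gamma).
\end{equation}

Suppose that a $2\pi$-periodic function is analytic and bounded in a strip around the real axis. Its Fourier coefficients decay exponentially, so the sum of its derivative over $M'$ equally spaced points is $O(M'e^{-cM'})$. This applies, uniformly in $\sigma$, to $\log\cosh b(u_j(\vt)-m_j)$ and to the logarithm of the partition function of a molecule in the field $\mathcal U(\bar z_0e^{\ii\vt}/r)$. Hence
\begin{equation}\label{flat}
\sum_{x\in R_j}u_j'(\vt_x)a_x=\tO(\Gamma^{-2}),\qquad\sum_p\dot U^p\cdot\langle\xi\rangle_{U^p}=\tO(\Gamma^{-2}).
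\end{equation}
Put $t_j=\gamma M_j\Im(\bar z_{j-1}w_j)$ for $0\le j\le k$, so that $t_0=0$, and put $t_{k+1}=M_k\Im(\bar z_kf_k)$. By \eqref{u},
\[
\sum_{x\in R_j}u_j'(\vt_x)\sigma_x=t_{j+1}-\ell t_j+\one_{\{j=0\}}\Im(\bar z_0\Xi).
\]
With the weights $\ell^{-j}$, the terms $t_{j+1}-\ell t_j$ sum to $t_{k+1}/\Gamma$. Moreover, $-b\Im(\bar z_0\Xi)=\sum_p\dot U^p\cdot\xi^p$. So the rings contribute $\sum_p\dot U^p\cdot\xi^p+\tO(1/\Gamma)$ to \eqref{ward}. By \eqref{psi}, the molecules contribute $\sum_p\dot U^p\cdot(\langle\xi\rangle_{U^p}-\xi^p)$. Adding the two and using \eqref{flat} proves \eqref{ward}.

\medskip\noindent\emph{Step 2: the amplitude of $R_0$.}
For $x\ne y$, \eqref{ibp} gives $|\nu[v_xv_y]|\le b|J_{x,y}|+\tO(\vep)$. Hence $\nu[|\cL z_0|^2]$ and $\nu[(\cL m_0)^2]$ are $O(1/M_0)$. By \eqref{mdrift}, so is $\nu[m_0^2]$. On $\cO$ we have
\[
\cL z_0=\big(\mathcal T(|z_0|)-|z_0|\big)e^{\ii\theta_0}+O\big(|f_0|+|m_0|+1/M_0\big).
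\]
By \eqref{fixed} and \eqref{norms}, it follows that
\begin{equation}\label{amplitude}
\nu\big[\one_\cO(|z_0|-r)^2\big]\le C/k .
\end{equation}

\medskip\noindent\emph{Step 3: the test function.}
Let
\[
\Phi=\one_\cO\big(\Psi\cos s-br^2M_0\Gamma\sin s\big),\qquad\|\Phi\|_\infty\le Cn\Gamma .
\]
Consider the ball of radius $cM$ around some $\sigma\notin\mathcal B$. If $\sigma\notin\cO$, then $\Phi$ vanishes on it. If $\sigma\in\cO$, then by \eqref{lift} $\Phi$ depends there only on $z_0$ and the molecules. Its first two derivatives in $z_0$ are $O(M_0)$, and those of $\Psi\cos s$ are $O(N)$. For $x\in R_0$ we have
\[
\partial_x\theta_0=\frac{\sin(\vt_x-\theta_0)}{M_0|z_0|}+O(M_0^{-2}),\qquad Z_x=-b|z_0|\sin(\vt_x-\theta_0)+O(k^{-1/2}).
\]
Therefore, on $\cO\setminus\mathcal B$,
\begin{equation}\label{grad}
\partial_x\Phi=\begin{cases}
gZ_x+O\big(\big||z_0|-r\big|+k^{-1/2}\big)&[x\in R_0],\\
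0&[x\in R_j,\ j\ge1],\\
gZ_x&[x\text{ in a molecule}].
\end{cases}
\end{equation}
The last case holds on all of $\Omega$. The same description shows that, outside $\mathcal B$,
\begin{equation}\label{higher}
|\partial_S\Phi|\le C\quad(1\le|S|\le cM),\qquad|\partial_x\partial_y\Phi|\le C/M_0\quad(x\in R_0).
\end{equation}

Put $\Delta_x=gZ_x-\partial_x\Phi$. By \eqref{grad}, \eqref{amplitude} and \eqref{sizes},
\[
\sum_x\nu[\one_{\mathcal B^c}\Delta_x^2]\le C\frac{M_0}k+C\sum_{j\ge1}\ell^{-2j}M_j\le CM .
\]
Outside $\mathcal B$ we have $\partial_x\Delta_x=Z_x\partial_xg=O(1/\Gamma)$. On $\mathcal B$, which has probability $\tO(\Gamma^{-2})$, both $\Delta_x$ and $\partial_x\Delta_x$ are $\tO(\Gamma)$. By \eqref{ibp}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:fisher},
\[
\Big|\sum_x\nu[v_x\Delta_x]\Big|\le C\vep\sqrt{NM}+\tO(1/\Gamma).
\]
Since $\cL\Phi=g\sum_xZ_xv_x-\sum_xv_x\Delta_x$, \eqref{ward} gives
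\begin{equation}\label{LPhi}
|\nu[\cL\Phi]|\le C\vep\sqrt{NM}.
\end{equation}

Next, consider $P\Phi-\Phi-\vep\cL\Phi-\vep^2\cQ\Phi$. On $\mathcal B$ it is $\tO(\vep\Gamma)$. Outside $\mathcal B$, by \eqref{expand} and \eqref{higher}, its modulus is at most $C(2\vep n)^3+Cn\Gamma(2\vep n)^{cM}=\tO(\vep^3)$. Taking expectations and using \eqref{stat}, we get $\nu[\cL\Phi]+\vep\nu[\cQ\Phi]=\tO(\vep^2+1/\Gamma)=o(\vep)$. With \eqref{LPhi}, this yields
\begin{equation}\label{Qupper}
|\nu[\cQ\Phi]|\le C\sqrt{NM}\le CNk^{-1/4}.
\end{equation}

\medskip\noindent\emph{Step 4: evaluation of $\nu[\cQ\Phi]$.}
First consider the pairs $x\ne y$ that do not lie in one molecule. By \eqref{ibp},
\[
|\nu[v_xv_y\partial_x\partial_y\Phi]|\le\nu\big[(b|J_{x,y}|+2|e_x|)\,|\partial_x\partial_y\Phi|\big].
\]
The set $\mathcal B$ contributes $\tO(1/\Gamma)$. Outside $\mathcal B$, the derivative vanishes unless $x$ or $y$ is in $R_0$, and then it is $O(1/M_0)$ by \eqref{higher}. As $\|H\|\le2$, these pairs contribute $O(1)$ in total.

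The pairs within molecule $p$ contribute $\nu[g\,\dot U^p\cdot(\cQ\psi)(\xi^p;U^p)]$, where $\cQ$ now refers to the isolated molecule. The functions $g$, $U^p$ and $\dot U^p$ depend only on the rings. By \eqref{block} and \eqref{psi}, this contribution is $\nu[g\,\dot U^p\cdot\alpha(U^p)]+\tO(\vep)$. The sum over $p$ is a Riemann sum for the integral in Lemma~\ref{lem:motor}, taken on the circle of radius $|z_0|/r$ instead of $1$. Hence
\[
\sum_p\dot U^p\cdot\alpha(U^p)=\kappa N+O\big(N\big||z_0|-r\big|+1\big).
\]
By \eqref{amplitude}, we conclude that $\nu[\cQ\Phi]=\kappa N\nu[g]+O(Nk^{-1/2})$. Since $\kappa\ne0$, comparison with \eqref{Qupper} proves the proposition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:main}]
All $M_j$ and $N$ are multiples of $4$, so we can rotate every ring and the family of molecules by a quarter turn. As $\ell\equiv1\pmod4$, this multiplies each of $z_j$, $w_j$ and $\Xi$ by $\ii$. It therefore preserves every term of \eqref{H} except the field on $R_k$. One of the four rotations of $\sigma$ has $\Re z_k\ge|z_k|/\sqrt2$. Thus, on $\cO$,
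\[
H(\sigma)-\min H\ge\frac\gamma4M_k|z_k|\max\{0.7-\cos\theta_k,\,0\}\ge\frac\gamma8M_k(0.6-\cos s).
\]
By Lemma~\ref{lem:order}, Proposition~\ref{prp:torque} and \eqref{sizes}, for large $k$,
\[
\nu[H]-\min H\ge\frac\gamma8M_k\big(0.6\,\nu(\cO)-\nu[g]\big)\ge\frac\gamma{16}M_k\ge\frac\gamma{144}\,n .\qedhere
\]
\end{proof}

\begin{rmk}
Rings with cosine couplings and a free phase are familiar from neural network models \cite{bbs}. Step~3 bounds a current by the square root of a dissipation, as in the thermodynamic uncertainty relation \cite{bs}. This is what makes all errors proportional to $\vep$, and so allows $\vep$ to be far smaller than any power of $1/n$.
\end{rmk}

\section{Comparisons and open problems}
Take a Hamiltonian from Theorem~\ref{thm:heat}, with $\beta$ so large that $2\log2/\beta\le\delta/4$, and start from a ground state. The Glauber dynamics never increases the free energy, so its mean energy stays below $\min H+\delta n/4$ forever. The equilibrium of the SCA with $q_x\ge1$ obeys the same bound. By \eqref{noheat}, the mean energy of the $\vep$-SCA stays below $\min H+\delta n/2$ for $c\vep^{-3}$ steps. By \eqref{heat1} and the tail of the geometric distribution, it exceeds $\min H+\delta n$ at some deterministic time $L\le C\vep^{-3}\log^{K_1}(1/\vep)$. The worst-case heating time is therefore $\vep^{-3+o(1)}$. Since the initial distribution in Theorem~\ref{thm:heat} is arbitrary, no earlier cooling can prevent the loss during a long stay at the final temperature.

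These are worst-case statements, and they do not contradict the good performance on random instances reported in \cite{source,fkks}. Our Hamiltonians depend on $\beta$ and $\vep$, and we have not tried to optimize $\delta$. We leave two questions open. First, the degrees in \eqref{H} grow like $\log^2(1/\vep)$, although $\|H\|$ stays bounded. Theorem~\ref{thm:lattice} excludes heating on lattices, but we have not settled the case of bounded-degree expanders. Second, the largest threshold below which every $\vep$ is safe in equilibrium, for all Hamiltonians on $n$ spins with $\|H\|\le1$, lies between $e^{-Cn}$ and $e^{-c\sqrt n}$, by Remark~\ref{rmk:free}(i) and Theorem~\ref{thm:heat}. We do not know the correct power of $n$.

\end{document}
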